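\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\epsilon_n}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\sign}{\operatorname{sign}}

\title{\bf The accuracy of median bias correction\\ in models with an unknown endpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Median bias correction of the log-likelihood ratio gives intervals that are equal tailed to the third order in continuous one-dimensional exponential families. We determine how far this carries over to smooth models, with or without nuisance parameters, whose density vanishes like $(\tau-x)^{\beta-1}$ at an unknown endpoint $\tau$. We assume $\beta>2$, so that first order theory is standard. For $\beta>5$ the two tail errors agree up to $O(n^{-3/2})$. Suppose instead that $\beta<5$ is not an integer, and that the estimators of the endpoint and of the interest parameter are asymptotically correlated. Then the tail errors differ by a term of exact order $n^{1-\beta/2}$ at every sufficiently high confidence level. Under the same correlation condition, and for every non-integer $\beta>2$, no nonrandom recentring equalizes the tails, and no Bartlett factor gives a chi-squared law, to a smaller order uniformly in the level. The proofs rest on an Edgeworth expansion of the directed likelihood whose last term is not of polynomial type. For the generalized Pareto distribution, the threshold $\beta=5$ is the extreme value index $-1/5$.
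\end{abstract}

\section{Introduction}

A confidence interval for the probability of a rare event is read mostly through its upper limit, so it matters how the error rate is divided between the two sides. Intervals obtained by contouring the log-likelihood ratio $w(\psi)$ do not divide it evenly. Even with exact calibration, the two tail errors typically differ by a term of order $n^{-1/2}$. Schweder (2007) proposed to evaluate $w$ at the median of the maximum likelihood estimator. De Blasi and Schweder (2018) proved that this \emph{median bias correction} has error $O(n^{-3/2})$ in the normal transformation family and in continuous one-dimensional exponential families. They expected it to perform well much more widely. As a first test, they applied it to a rare event probability under the generalized Pareto density
\begin{equation}\label{gpd}
 f(x;a,\sigma)=\sigma^{-1}(1-ax/\sigma)^{1/a-1},\qquad 0\le x<\sigma/a,
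\end{equation}
with the nuisance parameter $a$ replaced by its estimate.

The density \eqref{gpd} vanishes like $(\tau-x)^{\beta-1}$, where $\tau=\sigma/a$ and $\beta=1/a$. Smith (1985) showed that first order likelihood theory holds in such models when $\beta>2$, although the score has moments only of orders below $\beta$. Higher order methods are in use for them. Giles et al.\ (2016) give a bias correction, which requires $\beta>3$, and Belzile and Davison (2022) assess modified directed likelihoods by simulation. The available theory, however, is for other settings. The third order median unbiasedness results of Kenne Pagui et al.\ (2017) and Benussi et al.\ (2026) assume as many moments as the expansions need, and so does the $O(n^{-2})$ bound after Bartlett correction of Barndorff-Nielsen and Hall (1988). Bar-Lev and Hoessly (2026) study when uncorrected likelihood ratio tests are exactly equal tailed in exponential families. Del Castillo and L\'opez-Ratera (2006) treat boundary points of exponential families at which four moments exist. We know of no earlier determination of the higher order accuracy of likelihood ratio intervals in endpoint models.

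In this paper we find the leading error of median bias correction in these models. Besides $\beta$, it depends on the asymptotic correlation $\rho$ between the estimators of the interest parameter and of the endpoint. Third order tail symmetry holds for $\beta>5$. For non-integer $\beta\in(2,5)$ and $\rho\ne0$, the asymmetry has exact order $n^{1-\beta/2}$ at all sufficiently high levels, and at all but finitely many levels if $|\rho|<1$. In that case the correction is not second order accurate when $\beta<4$, and when $\beta<3$ it does not improve the order of the uncorrected error. For all non-integer $\beta>2$ and $\rho\neq0$, we also prove that $n^{1-\beta/2}$ is a lower bound on the largest error over levels, both for arbitrary nonrandom recentrings and for arbitrary Bartlett factors.

These conclusions do not follow from counting moments. The usual expansions involve higher derivatives of the log-likelihood, which have fewer moments than the score. On the other hand, an observation near the endpoint inflates the observed information together with the score, and when $\rho=0$ its leading effect disappears. We therefore keep the contribution of such an observation to the likelihood unexpanded. Leading terms produced by a single extreme summand are known for sums and for Student's statistic, see Hall (1982) and Hall and Wang (2004), and we borrow that idea. The remaining observations are handled by polynomial approximation, in the manner of Bhattacharya and Ghosh (1978).

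Section 2 introduces the models and the corrected confidence curve. Section 3 gives the expansion of the directed likelihood, and Section 4 derives the exact error and the lower bounds. Section 5 discusses the scope of the results and returns to \eqref{gpd}. The proof of the expansion and a technical lemma are in the Appendix.

\section{Confidence curves in endpoint models}

Let $X_1,\dots,X_n$ be independent with density
\begin{equation}\label{model}
 f(x;\theta)=g(x;\theta)\{\tau(\theta)-x\}^{\beta(\theta)-1},\qquad 0\le x<\tau(\theta).
\end{equation}
Here $\theta=(\psi,\lambda)$ ranges over a compact rectangle $\Theta\subset\RR^p$, and the interest parameter $\psi$ is scalar. We allow $p=1$, in which case $\lambda$ is absent. Smooth means infinitely differentiable.

\begin{definition}
The family \eqref{model} is an endpoint model if distinct parameters give distinct laws, $\tau>0$ and $\beta>1$ are smooth near $\Theta$, and $g$ is smooth and positive near $[0,\max\tau]\times\Theta$. An interior point $\theta_0$ is regular if $\beta(\theta_0)>2$, $\nabla\tau(\theta_0)\ne0$, and the Fisher information $i(\theta_0)$ of one observation is nonsingular.
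\end{definition}

Near a regular point put
\begin{equation}\label{eps}
 s_\psi^2=(i^{-1})_{11},\quad s_\tau^2=\nabla\tau^\top i^{-1}\nabla\tau,\quad
 \rho=\frac{(i^{-1}\nabla\tau)_1}{s_\psi s_\tau},\quad
 \eps=\frac{g(\tau;\theta)s_\tau^\beta}{\beta}\,n^{1-\beta/2}.
\end{equation}
Asymptotically, $\eps$ is the expected number of observations within one standard error $s_\tau/\sqrt n$ of the endpoint.

Let $\ell$ be the log-likelihood and $\hat\theta=(\hat\psi,\hat\lambda)$ a measurable maximizer over $\Theta$. The profile log-likelihood ratio and the directed likelihood are
\[
 w(\psi)=2\{\ell(\hat\theta)-\max\nolimits_\lambda\ell(\psi,\lambda)\},\qquad
 r(\psi)=\sign(\hat\psi-\psi)\,w(\psi)^{1/2}.
\]
We follow the construction in Section 5 of De Blasi and Schweder (2018). Let $b(\psi|\lambda)$ be the smallest median of $\hat\psi$ under $(\psi,\lambda)$, and set
\[
 r_b(\psi)=r\big(b(\psi|\hat\lambda)\big),\qquad w^*(\psi)=r_b(\psi)^2.
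\]
Write $F^*(\cdot\,;\psi,\lambda)$ for the distribution function of $w^*(\psi)$ under $(\psi,\lambda)$. The corrected confidence curve and the associated distribution estimator are
\[
 cc^*(\psi)=F^*\big(w^*(\psi);\psi,\hat\lambda\big),\qquad
 H^*(\psi)=\tfrac12\{1-\sign(r_b(\psi))\,cc^*(\psi)\}.
\]

\begin{definition}
The tail errors at level $1-\alpha$ and at $\theta_0=(\psi_0,\lambda_0)$ are
\[
 \pi_+=\Prob\big(H^*(\psi_0)<\alpha/2;\theta_0\big),\qquad
 \pi_-=\Prob\big(H^*(\psi_0)>1-\alpha/2;\theta_0\big).
\]
\end{definition}

When $H^*$ is increasing, $\pi_+$ is the probability that the lower confidence limit is too high, and $\pi_-$ is the probability that the upper limit is too low. Third order tail symmetry means $\pi_+-\pi_-=O(n^{-3/2})$. We write $\phi$ for the standard normal density, $\bPhi$ for its upper tail, and $Q$ for the $\chi^2_1$ distribution function.

\section{The directed likelihood}

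Let $A$ be lower triangular with positive diagonal and $AA^\top=i^{-1}$. Define
\[
 L(h)=\ell(\theta+Ah/\sqrt n)-\ell(\theta),\qquad \hat h=\sqrt n\,A^{-1}(\hat\theta-\theta).
\]
The local parameter $h$ moves $\psi$ by $s_\psi h_1/\sqrt n$. It moves $\tau$ by $s_\tau\,e\cdot h/\sqrt n+O(|h|^2/n)$, where $e$ is a unit vector with $e_1=\rho$. If one observation lies $t$ standard errors from the endpoint, the natural approximation to $L$ is
\begin{equation}\label{limit}
 L_t(h)=h\cdot Z^0-\tfrac12|h|^2+(\beta-1)\log(1+e\cdot h/t),\qquad Z^0\sim N(0,I_p),
\end{equation}
where the logarithm of a nonpositive number is $-\infty$. Let $R_t$ be the directed profile likelihood for $h_1=0$ computed from $L_t$, and let $G_t(x)=\Prob(R_t>x)$. By Lemma \ref{lem} in the Appendix, $G_t$ depends on the model only through $(\beta,\rho)$, and it has an expansion $\sum_k a_k(x)t^{-k}$ as $t\to\infty$. For non-integer $\beta$ we define the finite part integral
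\begin{equation}\label{D}
 D_\rho(x)=\lim_{M\to\infty}\Big\{\int_0^M\beta t^{\beta-1}G_t(x)\,dt
 -\sum_{0\le k<\beta}\frac{\beta\,a_k(x)}{\beta-k}M^{\beta-k}\Big\}.
\end{equation}

\begin{theorem}\label{t1}
Let $\theta_0$ be a regular point of an endpoint model at which $\beta$ is not an integer. There are polynomials $q_j$ such that, uniformly for bounded $x$,
\begin{equation}\label{edge}
 \Prob(r(\psi_0)>x;\theta_0)=\bPhi(x)+\phi(x)\sum_{1\le j<\beta-2}n^{-j/2}q_j(x)+\eps D_\rho(x)+o(\eps).
\end{equation}
The function $D_\rho$ is continuous, and real analytic if $|\rho|<1$. Moreover $D_0=0$, $D_{-\rho}(x)=-D_\rho(-x)$, and
\begin{equation}\label{tail}
 \lim_{x\to\infty}\frac{D_\rho(x)}{x^\beta\,\bPhi(x)}=-\max(\rho,0)^\beta .
\end{equation}
\end{theorem}

All our lower bounds come from \eqref{tail}. For $\rho\ne0$ it shows that both $(D_\rho+D_{-\rho})/\phi$ and $(D_\rho-D_{-\rho})/\phi$ are asymptotic to nonzero multiples of $x^{\beta-1}$, so neither is a polynomial.

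The properties of $D_\rho$ are proved in Lemma \ref{lem}. The expansion \eqref{edge} is the case $d=0$ of the next result, which also allows a data-dependent recentring. In it, $B(\theta,\theta')$ is a smooth function near $(\theta_0,\theta_0)$, $\delta$ is a real number, $d$ is a statistic that may depend on $\theta$, and
\[
 T=r(\psi+s_\psi d/\sqrt n).
\]
The conditions on $d$ are required only on the event $|\hat h|\le\log n$, with nonrandom bounds on their remainders.

\begin{proposition}\label{prop}
Let $\theta_0$ be a regular point of an endpoint model. The following expansions hold uniformly for $\theta$ near $\theta_0$, for bounded $x$ and $\delta$, and for $B$ in a family whose derivatives of each order are bounded.

(a) If $\beta(\theta_0)$ is not an integer and $d=n^{-1/2}B(\theta,\hat\theta)+\delta\eps+o(\eps)$, then
\begin{multline}\label{pa}
 \Prob(\pm T>x;\theta)=\bPhi(x)+\phi(x)\sum_{1\le j<\beta-2}(\pm1)^jn^{-j/2}q_j(x)\\
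 +\eps\{D_{\pm\rho}(x)\mp\delta\phi(x)\}+o(\eps).
\end{multline}

(b) If $\beta(\theta_0)>5$ and $d=n^{-1/2}B(\theta,\hat\theta)+O(n^{-3/2})$, then
\[
 \Prob(\pm T>x;\theta)=\bPhi(x)+\phi(x)\{\pm n^{-1/2}q_1(x)+n^{-1}q_2(x)\}+O(n^{-3/2}).
\]
This remains true if the threshold $x$ on the left is changed by a random amount of size at most $Cn^{-3/2}(1+|\hat h|)$.

In both cases the $q_j$ are polynomials whose degrees are bounded independently of $B$, and whose coefficients are smooth in $\theta$ for fixed $B$. When $\beta>3$, $q_1$ is the constant $\mu(\theta)-B(\theta,\theta)$, where $\mu$ is smooth and does not depend on $B$.
\end{proposition}

The proof is in the Appendix. It splits on the number of observations within $M$ standard errors of the endpoint, where $M$ is a small power of $n$. If there are none, $T$ is close to a polynomial in truncated sums. If there is one, $T$ is close to $R_t$. Two or more occur with probability $o(\eps)$. The first two cases both produce positive powers of $M$, and these can be eliminated because the law of $T$ does not depend on $M$.

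Since the remainders are uniform and the other terms are continuous in $x$, the expansions also hold with $\ge$ in place of $>$. Adding those of $\Prob(T>0)$ and $\Prob(-T\ge0)$ gives $q_2(0)=0$ when $\beta>4$. We set $\mu=0$ when $\beta<3$, and $q_2=0$ when $\beta<4$.

\section{Median bias correction}

\textit{4.1 Tail symmetry.}\quad
Recentring at the median removes the term of order $n^{-1/2}$ from \eqref{pa}, and the term of order $n^{-1}$ is the same in both tails. Of the endpoint term, recentring removes only a multiple of $\phi$. What is left is
\[
 \Delta(z)=\tfrac12\{D_\rho(z)+D_\rho(-z)\}-D_\rho(0)\exp(-z^2/2).
\]

\begin{theorem}\label{t2}
Let $\theta_0$ be a regular point of an endpoint model. Fix $\alpha\in(0,1)$ and let $\bPhi(z)=\alpha/2$.

(i) If $\beta>5$, then $\pi_\pm=\alpha/2+O(n^{-3/2})$.

(ii) If $2<\beta<5$ and $\beta\ne3,4$, then
\begin{equation}\label{main}
 \pi_\pm=\alpha/2\pm\eps\Delta(z)+o(\eps).
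\end{equation}
If in addition $\rho\ne0$, then $\Delta(z)\sim-\frac12\sign(\rho)|\rho z|^\beta\bPhi(z)$ as $z\to\infty$. Consequently $\pi_+-\pi_-$ has exact order $n^{1-\beta/2}$ for every sufficiently small $\alpha$, and for all but finitely many $\alpha$ when $0<|\rho|<1$.
\end{theorem}

\begin{proof}
We start with (ii). For any $b$,
\begin{equation}\label{incl}
 \{r(b)>0\}\subset\{\hat\psi>b\}\subset\{r(b)\ge0\}.
\end{equation}
Apply Proposition \ref{prop}(a) at $x=0$ with the nonrandom shift $d=n^{-1/2}\mu(\theta)+\delta\eps$. It gives
\[
 \Prob(\hat\psi>\psi+s_\psi d/\sqrt n;\theta)=\tfrac12+\eps\{D_\rho(0)-\delta\phi(0)\}+o(\eps).
\]
Put $\delta_0=D_\rho(0)/\phi(0)$, which is continuous in $\theta$ by Lemma \ref{lem}. Taking $\delta$ on either side of $\delta_0$, we obtain, uniformly near $\theta_0$,
\begin{equation}\label{med}
 \sqrt n\,\{b(\psi|\lambda)-\psi\}/s_\psi=n^{-1/2}\mu+\delta_0\eps+o(\eps).
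\end{equation}

Let $\tilde\theta=(\psi,\hat\lambda)$. On the event $|\hat h|\le\log n$ we have $\tilde\theta-\theta=O(n^{-1/2}\log n)$, and therefore $\eps(\tilde\theta)/\eps(\theta)\to1$ uniformly. By \eqref{med} at $\tilde\theta$, the statistic $r_b(\psi)$ is of the form $T$, with $\delta=\delta_0$ and
\[
 B(\theta,\theta')=s_\psi(\psi,\lambda')\,\mu(\psi,\lambda')/s_\psi(\theta).
\]
Since $B(\theta,\theta)=\mu(\theta)$, we have, uniformly in a smaller neighbourhood,
\begin{equation}\label{rb}
 \Prob(\pm r_b(\psi)>x;\theta)=\bPhi(x)+n^{-1}q_2(x)\phi(x)+\eps\{D_{\pm\rho}(x)\mp\delta_0\phi(x)\}+o(\eps).
\end{equation}
Adding the two tails shows that $x\mapsto F^*(x^2;\theta)$ crosses $1-\alpha$ within $o(\eps)$ of
\[
 z_n(\theta)=z+n^{-1}q_2(z)+\eps\frac{D_\rho(z)+D_{-\rho}(z)}{2\phi(z)}.
\]
The coefficients of $q_2$ are smooth in $\theta$, and $n^{-3/2}\log n=o(\eps)$. Hence, under $\theta_0$, $z_n(\tilde\theta)=z_n(\theta_0)+o(\eps)$ on $|\hat h|\le\log n$. The complement of this event has probability $o(\eps)$, by Step 1 of the Appendix. So, up to $o(\eps)$, $\pi_\pm$ lies between two values of \eqref{rb} at points $x=z_n(\theta_0)+o(\eps)$. Substitution gives
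\[
 \pi_\pm=\alpha/2\pm\eps\big[\tfrac12\{D_\rho(z)-D_{-\rho}(z)\}-\delta_0\phi(z)\big]+o(\eps),
\]
which is \eqref{main}. The behaviour of $\Delta$ at infinity follows from \eqref{tail}, because $\exp(-z^2/2)=O(z\bPhi(z))$. If $0<|\rho|<1$, then $\Delta$ is analytic on $\RR$ and nonzero for large $z$, so it has finitely many positive zeros.

For (i), apply Proposition \ref{prop}(b) at $x=0$ with $B=\mu(\theta)\pm C/n$ and $C$ large. This gives \eqref{med} with right side $n^{-1/2}\mu+O(n^{-3/2})$. Then \eqref{rb} and the formula for the crossing point hold with all terms in $\eps$ replaced by $O(n^{-3/2})$. Replacing $\theta_0$ by $\tilde\theta$ changes $n^{-1}q_2(z)$ by $O(n^{-3/2}|\hat h|)$, and Proposition \ref{prop}(b) allows this change of threshold.
\end{proof}

In practice $F^*$ may be simulated with the estimated median held fixed, so that it is the law of $w(b(\psi|\lambda))$. In the proof this replaces the polynomial $q_2$ in $z_n$ by the one for $B=\mu(\theta)$. The same term of order $n^{-1}$ is then added to $\pi_+$ and to $\pi_-$, and all conclusions about $\pi_+-\pi_-$ are unchanged.

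Two features of (ii) deserve mention. If $\rho>0$, then at high levels it is the upper confidence limit that fails too often. If $2<\beta<3$, the same proof with $d=0$ gives \eqref{main} for the uncorrected curve, with the last term of $\Delta$ omitted. For $\rho\neq0$ the ratio of the corrected to the uncorrected leading term then tends to one as $\alpha\to0$.

\medskip
\noindent\textit{4.2 Other recentrings and Bartlett correction.}\quad
One might hope to do better with a centre other than the median, or to recover the chi-squared law by rescaling. The next theorem excludes both, even if the adjustment is chosen with knowledge of $\theta_0$.

\begin{theorem}\label{t3}
Let $\theta_0$ be a regular point of an endpoint model at which $\beta$ is not an integer and $\rho\ne0$. There are $c>0$ and $x_0<\infty$ such that, under $\theta_0$, for all nonrandom sequences $b_n$ of values of $\psi$ and $c_n>0$,
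\begin{gather}
 \liminf_n\eps^{-1}\sup_{0\le x\le x_0}\big|\Prob(w(b_n)\ge x^2,\hat\psi>b_n)-\Prob(w(b_n)\ge x^2,\hat\psi\le b_n)\big|\ge c,\label{lb1}\\
 \liminf_n\eps^{-1}\sup_{0\le x\le x_0}\big|\Prob(w(\psi_0)/c_n\le x^2)-Q(x^2)\big|\ge c.\label{lb2}
\end{gather}
If also $\beta<5$, then \eqref{lb2} holds for $w^*(\psi_0)$ as well.
\end{theorem}

\begin{proof}
We shall take $c\le1$ and $x_0\ge1$, so it is enough to consider those $n$ for which the supremum is at most $\eps$.

In \eqref{lb1}, the value $x=0$ gives $\Prob(\hat\psi>b_n)=\frac12+O(\eps)$. This probability is monotone in $b_n$. By \eqref{incl} and \eqref{pa} with $B=\delta=\pm C$ and $C$ large,
\[
 \sqrt n\,(b_n-\psi_0)/s_\psi=C_n(n^{-1/2}+\eps)
\]
for a bounded sequence $C_n$. Now use \eqref{pa} with $B=\delta=C_n$. The difference in \eqref{lb1} equals $\eps(D_\rho-D_{-\rho})+o(\eps)$ plus $\phi$ times a polynomial.

In \eqref{lb2}, \eqref{pa} gives $\Prob(w(\psi_0)\le x^2)=Q(x^2)+O(n^{-\gamma})$ on bounded sets, for some $\gamma>0$. The value $x=1$ therefore forces $c_n=1+O(n^{-\gamma})$. Evaluate \eqref{pa} at $x\sqrt{c_n}$, and expand $\bPhi$ and $q_j\phi$ in powers of $\sqrt{c_n}-1$ up to order $\lceil\beta/\gamma\rceil$. The difference in \eqref{lb2} equals $-\eps(D_\rho+D_{-\rho})+o(\eps)$ plus $\phi$ times a polynomial. For $w^*$ the same follows from \eqref{rb}.

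The polynomials depend on $n$, but their degrees have a bound $J$ that is independent of $n$, $x_0$ and the sequences. By \eqref{tail}, neither $(D_\rho+D_{-\rho})/\phi$ nor $(D_\rho-D_{-\rho})/\phi$ is a polynomial on $[0,\infty)$. Hence neither is a polynomial on $[0,x_0]$ when $x_0$ is large. The space $\{q\phi:\deg q\le J\}$ is finite dimensional, so both $D_\rho\pm D_{-\rho}$ have positive distance from it in $C[0,x_0]$.
\end{proof}

In particular, for non-integer $\beta$ and $\rho\ne0$, the familiar $O(n^{-2})$ error after Bartlett correction fails when $\beta<6$. When $\beta<4$, neither $w$ nor $w^*$ is chi-squared up to $O(n^{-1})$, with or without rescaling.

\section{Discussion}

The third order results of De Blasi and Schweder (2018) extend to endpoint models with $\beta>5$, including their plug-in treatment of nuisance parameters. They do not extend to all models in which first order theory is valid. This is already so in one dimension. In \eqref{gpd} with $a$ known and $\psi=\sigma$ we have $\rho=1$, and Theorem \ref{t2} gives the exact order $n^{1-1/(2a)}$ at high levels for $a\in(1/5,1/2)$, $a\ne1/4,1/3$. The exponent approaches zero as $a\to1/2$.

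The lower bounds concern procedures that use one critical value for both tails. They are not bounds for all confidence procedures. For example, let $\beta<4$ be non-integer. By \eqref{pa}, the upper $\alpha/2$ quantile of $\pm r(\psi)$ is
\[
 z\pm n^{-1/2}\mu+\eps D_{\pm\rho}(z)/\phi(z)+o(\eps).
\]
On $|\hat h|\le\log n$, replacing $\lambda$ by $\hat\lambda$ changes this by $o(\eps)$. Calibrating the two tails of $r$ separately by simulation, as DiCiccio et al.\ (2001) do in regular models, therefore gives tail errors $\alpha/2+o(\eps)$ in this range.

We have not determined the order of the tail errors at $\beta=3,4,5$, where \eqref{D} has to be modified and logarithms may occur. When $\rho=0$ and $\beta<5$ is non-integer, we obtain only the bound $o(\eps)$. The accuracy of the modified directed likelihood in these models is also left open.

\medskip
\noindent\textit{Example.}\quad
The family \eqref{gpd}, on compact parameter rectangles with $0<a<1$, is an endpoint model with $g=\beta\tau^{-\beta}$. Every interior point with $a<1/2$ is regular. In the coordinates $(\beta,\tau)$,
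\[
 i^{-1}=(\beta-1)\begin{pmatrix}\beta^2(\beta-1)&\tau\beta(\beta-2)\\ \tau\beta(\beta-2)&\tau^2(\beta-1)(\beta-2)/\beta\end{pmatrix},
\]
so that $\eps=\{(\beta-1)^2(1-2/\beta)\}^{\beta/2}n^{1-\beta/2}$. For the endpoint $\rho=1$, and for the shape $a$ we find $\rho=-(1-2a)^{1/2}$. For an increasing function of the exceedance probability $\Prob(X>u)=(1-u/\tau)^\beta$, we have $|\rho|<1$, and $\rho$ has the sign of
\[
 (\beta-1)v-\beta\log(1+v),\qquad v=u/(\tau-u).
\]
This is strictly convex in $v$ and vanishes at $0$ with slope $-1$. So $\rho=0$ for exactly one $u\in(0,\tau)$, and $\rho>0$ for all larger $u$.

In the sprint data analysed by De Blasi and Schweder, the interest parameter is of this last kind, with $u=0.285$. The estimates are $\hat\sigma=0.0745$ and $\hat a=0.1821$, the latter with standard error $0.0702$. They correspond to $\beta\approx5.49$ and $\rho\approx0.77$. The fitted model thus lies in the range where median bias correction is third order accurate, but only a quarter of a standard error from the threshold $a=1/5$. It already lies outside the range where the Bartlett correction, used there for comparison, has its usual accuracy, since \eqref{lb2} gives a lower bound of order about $n^{-1.75}$. These are statements about rates, and we make no claim about the size of the errors at the sample size $n=195$ of those data.

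\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop}]
We prove (a), and give the changes for (b) at the end. Put $\beta_0=\beta(\theta_0)$, $m=\beta-1$ and $\gamma=\min\{1/4,(\beta_0-2)/8\}$. We work on a small closed ball of regular points around $\theta_0$, on which $\eps=O(n^{-3\gamma})$ and $\beta$ is never an integer. All estimates are uniform on this ball. Fix $\kappa>0$ with $\kappa\beta<\gamma/10$ there, and let $n^\kappa\le M\le2n^\kappa$. Then
\begin{equation}\label{small}
 M^\beta n^{-\gamma/10}\to0.
\end{equation}
Let $Y_i=\tau-X_i$ and $y_n=s_\tau M/\sqrt n$. Call an observation \emph{close} if $Y_i\le y_n$. The density of $Y_i$ is $g(\tau;\theta)y^m\{1+O(y)\}$, so the expected number of close observations is $\eps M^\beta\{1+O(y_n)\}$. There are none with probability $1-\eps M^\beta+o(\eps)$, and two or more with probability $o(\eps)$.

\medskip
\noindent\emph{Step 1. Localization.} With probability $1-O(n^{-\beta_0})$,
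\begin{equation}\label{loc}
 L(h)<-1\quad\text{for all admissible $h$ with }|h|>\log n.
\end{equation}
This is a simple case of the bracketing argument of Wong and Shen (1995). We have
\[
 \int\{f(x;\theta')^{1/2}-f(x;\theta)^{1/2}\}^2dx\ge c|\theta'-\theta|^2 .
\]
For $\theta'$ near $\theta_0$, restrict the integral to an interval $[0,\tau(\theta_0)-\varepsilon]$ on which the information is still nonsingular. For other $\theta'$, use identifiability and compactness.

Since $\beta>1$ on $\Theta$, $f$ is H\"older continuous in $\theta$, uniformly in $x$. The region $|h|>\log n$ therefore contains $O(n^C)$ points $\theta_j$ such that each density in the region is bounded by some $f(\cdot\,;\theta_j)+n^{-2}$. Moreover
\[
 \E\prod_i\Big\{\frac{f(X_i;\theta_j)+n^{-2}}{f(X_i;\theta)}\Big\}^{1/2}\le\Big(1-\frac{c\log^2n}{n}+\frac Cn\Big)^n .
\]
Markov's inequality and a union bound prove \eqref{loc}. All comparisons of $T$ with other variables below are made on the event \eqref{loc}.

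\medskip
\noindent\emph{Step 2. Cumulants when no observation is close.} Let $\Prob_0$ be the conditional law given that no observation is close. Under $\Prob_0$ the $Y_i$ are still independent and identically distributed. For a nonzero multi-index $\nu$ define
\[
 l_\nu(y)=\partial_u^\nu\log f(\tau-y;\theta+Au)\big|_{u=0},\qquad S_\nu=n^{-|\nu|/2}\sum_il_\nu(Y_i).
\]
By \eqref{model}, $l_\nu(y)=c_\nu y^{-|\nu|}+O(y^{1/2-|\nu|})$. The \emph{weight} of a product, or of a joint cumulant, of such variables is the sum of the $|\nu|$. For a product $F$ of $l_\nu$'s with weight $k$, integration over $y>y_n$ gives
\[
 \E_0F=1_{k<\beta}\,\E F+c\,y_n^{\beta-k}+O\{(1_{k>\beta}+y_n^{\beta-k+1/2})\log n\}.
\]
After multiplication by $n^{1-k/2}$ the remainder is $o(\eps)$, by \eqref{small}. The score has mean zero, so $n^{1-k/2}\E_0F=O(1)$ for every $k\ge1$. In the expression of a cumulant of the $S_\nu$ through these scaled moments, a product of $j\ge2$ of them carries the factor $n^{1-j}$. Hence every joint cumulant of the $S_\nu$ with weight $k$ equals
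\begin{equation}\label{cum}
 1_{k<\beta}\{n^{1-k/2}\chi+c\,\eps M^{\beta-k}\}+o(\eps).
\end{equation}
Here $c$ does not depend on $n$ or $M$, and $\chi$ is the corresponding cumulant of the $l_\nu(Y)$ without truncation. It is smooth in $\theta$, because differentiation at fixed $y$ produces only extra powers of $\log y$.

The derivatives of $f$ of order less than $\beta-1$ vanish at the endpoint, and those of order less than $\beta$ are integrable. So the Bartlett identities hold for all orders less than $\beta$.

Let $Z=(S_\nu)_{|\nu|=1}$. For an integer $K\ge3$ chosen below, write the Taylor polynomial of $L$ as
\[
 L_K(h)=h\cdot Z-\tfrac12h\cdot h+V(h),\qquad V(h)=\sum_{2\le|\nu|\le K}W_\nu h^\nu/\nu!.
\]
Thus $W_\nu=S_\nu$, except that the identity matrix is added to the second derivatives. Let $W$ consist of the $W_\nu$ and the constant $W_0=n^{-1/2}$, to which we give weight $3$. Let $\mathbf k$ denote a finite list of cumulants of $(Z,W)$, with the identity subtracted from the covariance of $Z$.

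By \eqref{cum} and the first two Bartlett identities, $\mathbf k=O(n^{-\gamma})$, and its entries have the form \eqref{cum} with the $\chi$ term absent for $k\le2$. The summands of $S_\nu$ are $O(M^{-|\nu|})$. Bernstein's inequality therefore gives
\begin{equation}\label{mom}
 \E_0|Z|^j=O(1),\qquad \E_0|W|^j=O(n^{-\kappa j})\qquad\text{for every }j.
\end{equation}
It also gives $|Z|\le\log n$ and $|W|\le n^{-\kappa/2}$, outside an event of $\Prob_0$-probability $O(n^{-\beta_0})$.

\medskip
\noindent\emph{Step 3. Polynomial approximation.} Assume these two bounds. On $|h|\le4\log n$ the endpoint moves by $o(y_n)$. So $L-L_K$ and its first two derivatives are $O(nM^{-K-1}\log^{K+1}n)$ there. Choose $K$ so that this is $O(n^{-\beta_0-1})$. The Hessian of $L$ is $-I+o(1)$ on this ball. By \eqref{loc}, the global maximizer and the maximizer on $h_1=d$ are the unique stationary points in it. With $L_P$ denoting the profile of $L$,
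\begin{equation}\label{root}
 T=(\hat h_1-d)\Big\{-2\int_0^1(1-v)L_P''\big(\hat h_1+v(d-\hat h_1)\big)\,dv\Big\}^{1/2},
 \qquad \frac{\partial T}{\partial d}=-1+o(1).
\end{equation}
Replacing $L$ by $L_K$ changes $\hat h$ and $T$ by $O(n^{-\beta_0})$.

Now regard $Z$, $d$ and $W$ in $L_K$ as complex variables with $|Z|,|d|\le\varrho$ and $|W|\le c\varrho^{-K}$, where $\varrho\ge1$ is arbitrary and $c$ is small. The contraction principle solves $h=Z+\nabla V(h)$, and also the equations for $h_2,\dots,h_p$ given $h_1$. Thus $\hat h$ and the expression \eqref{root} are holomorphic and $O(\varrho)$ on this domain. By Cauchy's estimates, their Taylor coefficients in $W$ are entire functions of $(Z,d)$ with polynomial growth, hence polynomials. The remainder after degree $j$ is $O\{\varrho(\varrho^K|W|)^{j+1}\}$.

Take $\varrho=\log n$ and $j$ large, substitute $W_0B(\theta,\theta+W_0A\hat h)$ for $d$, and expand $B$ by Taylor's formula. The rest of $d$ is accounted for by the derivative in \eqref{root}. We obtain
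\begin{equation}\label{TP}
 T=\Pi(Z,W)-\delta\eps+o(\eps),
\end{equation}
where $\Pi$ is a polynomial that does not depend on $n$ or $M$. Its coefficients are polynomials in the entries of $A$ and the derivatives of $B$. Up to terms of degree at least two in $W$,
\begin{equation}\label{lin}
 \Pi=Z_1-B(\theta,\theta)W_0+\{V(Z)-V(0,Z_2,\dots,Z_p)\}/Z_1 .
\end{equation}
Multiplying each coordinate of $(Z,W)$ by $(-1)^{\text{weight}}$ reflects $L_K$ through the origin and changes the sign of the substituted value of $d$. It therefore changes the sign of $\Pi$.

\medskip
\noindent\emph{Step 4. The law of $\Pi$.} We show that
\begin{equation}\label{EP}
 \Prob_0(\Pi>x)=\bPhi(x)+\phi(x)\mathcal E(x,\mathbf k)+O(n^{-\beta_0}\log n)
\end{equation}
uniformly in $x$, where $\mathcal E$ is a polynomial determined by $\Pi$ and $\mathcal E(x,0)=0$.

First let $|\xi|\le n^\eta$, where $0<\eta\le\kappa/2$. By \eqref{mom}, for a fixed large $J_1$,
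\[
 \E_0\exp(\mathrm i\xi\Pi)=\sum_{j<J_1}\frac{(\mathrm i\xi)^j}{j!}\E_0\{\exp(\mathrm i\xi Z_1)(\Pi-Z_1)^j\}+O(n^{-\beta_0}).
\]
These expectations are linear combinations of derivatives of $\exp\mathcal K(v)$ at $(\mathrm i\xi,0,\dots,0)$, where $\mathcal K$ is the cumulant generating function of $(Z,W)$. The summands are $O(1/M)$, so $\mathcal K$ is holomorphic and $O(n)$ on $|v|\le cM$. On $|v|\le2n^{\kappa/2}$ it thus differs from its Taylor polynomial, of a fixed large degree $J_2$, by $O(n^{-\beta_0-J_1})$. That polynomial is $v_Z\cdot v_Z/2$ plus a linear form in $\mathbf k$, where $v_Z$ is the part of $v$ dual to $Z$.

Decrease $\eta$ so that $J_2\eta\le\gamma/2$. The linear form is then $O(n^{-\gamma/2})$ on $|v|\le2n^\eta$, and its exponential can be expanded to a fixed order with the same accuracy. Cauchy's formula on a unit polydisc now gives
\[
 \E_0\exp(\mathrm i\xi\Pi)=\exp(-\xi^2/2)\{1+\mathcal Q(\mathrm i\xi,\mathbf k)\}+O(n^{-\beta_0}),\qquad|\xi|\le n^\eta,
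\]
where the polynomial $\mathcal Q$ vanishes when $\xi=0$ or $\mathbf k=0$.

For larger $\xi$ we integrate by parts, a device familiar from Malliavin calculus; compare Bally and Caramellino (2016). The first score component $l_1$ is not constant. So there is a smooth $\upsilon$ with compact support in $(0,\tau)$ and $\E\{\upsilon(Y)l_1'(Y)\}=1$. Put
\[
 \mathcal D=n^{-1/2}\sum_i\upsilon(Y_i)\frac{\partial}{\partial Y_i},\qquad
 \Sigma=n^{-1/2}\sum_i\frac{(\upsilon f_Y)'}{f_Y}(Y_i),
\]
where $f_Y$ is the density of $Y$. Then $\E_0\mathcal DF=-\E_0(F\Sigma)$ for smooth $F$, and the summands of $\Sigma$ are centred. We have $\mathcal DZ=O(1)$ and $\mathcal DW=O(n^{-1/2})$, and $\mathcal DZ_1$ is a sample mean of bounded variables with expectation $1+O(y_n^\beta)$. By \eqref{mom}, $\mathcal D\Pi=1+O(n^{-\kappa})$ in every moment norm. All iterates $\mathcal D^j\Pi$ and $\mathcal D^j\Sigma$ are bounded in these norms.

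Insert a smooth cutoff in $\mathcal D\Pi$ that equals one near $1$ and vanishes outside $[1/2,2]$. Use $\mathcal D\exp(\mathrm i\xi\Pi)=\mathrm i\xi(\mathcal D\Pi)\exp(\mathrm i\xi\Pi)$ to integrate by parts $j$ times. This yields
\[
 |\E_0\exp(\mathrm i\xi\Pi)|\le C_j(|\xi|^{-j}+n^{-j})\qquad\text{for every }j.
\]
Esseen's smoothing inequality on $|\xi|\le n^{\beta_0}$ proves \eqref{EP}. In applying it, use the bounded first moments for $|\xi|\le n^{-\beta_0}$.

By the sign symmetry in Step 3, \eqref{EP} also holds for $-\Pi$, with each entry of $\mathbf k$ of weight $k$ multiplied by $(-1)^k$. Substitute \eqref{cum}. By \eqref{small}, the product of $\eps M^{\beta-k}$ and any further entry of $\mathbf k$ is $o(\eps)$. Therefore
\begin{equation}\label{bulk}
 \Prob_0(\pm\Pi>x)=\bPhi(x)+\phi(x)\!\sum_{1\le j<\beta-2}\!(\pm1)^jn^{-j/2}q_j(x)+\eps\!\sum_{1\le k<\beta}\!M^{\beta-k}c_k^\pm(x)+o(\eps),
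\end{equation}
where $q_j$ and $c_k^\pm$ do not depend on $M$. The $q_j$ have bounded degree and coefficients smooth in $\theta$.

If $\beta>3$, the coefficient of $n^{-1/2}$ in $\mathcal Q(v,\mathbf k)$ is its linear part in the cumulants of weight $3$. Only the terms shown in \eqref{lin} contribute. With commas separating the arguments of a cumulant, the coefficient is
\[
 \tfrac16(\chi_{1,1,1}+3\chi_{11,1}+\chi_{111})v^3+\{\mu-B(\theta,\theta)\}v,
\]
where
\[
 \mu=\tfrac12\chi_{11,1}+\tfrac16\chi_{111}+\sum_{j\ge2}(\chi_{1j,j}+\tfrac12\chi_{1jj}).
\]
The cubic term vanishes by the third Bartlett identity. Hence $q_1=\mu-B(\theta,\theta)$.

\medskip
\noindent\emph{Step 5. Exactly one close observation.} Write its distance from the endpoint as $s_\tau t/\sqrt n$. The probability of this case with $t\in dt$ is
\[
 \eps\beta t^m\{1+O(n^{-\gamma})\}\,dt,\qquad 0<t\le M.
\]
The range $t<1/M$ contributes $o(\eps)$, so assume $t\ge1/M$. Form $Z$ and $W$ from the other $n-1$ observations. Then $\E_0|W|^2=O(n^{-\gamma})$, and the sum of the third absolute moments of the summands of $Z$ is $O(n^{-\gamma})$.

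We use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). It states that a sum of independent centred vectors in $\RR^p$, whose third absolute moments add up to $\mathcal B$, can be coupled with a normal vector of the same covariance so that their distance exceeds $3\varepsilon$ with probability at most $C_p\mathcal B\varepsilon^{-3}\{1+|\log(\mathcal B\varepsilon^{-3})|\}$. Take $\varepsilon=n^{-\gamma/4}$, and correct the mean and covariance using \eqref{cum}. We get $Z^0\sim N(0,I_p)$, independent of $t$, such that with conditional probability $1-O(n^{-\gamma/5})$,
\[
 |W|+|Z-Z^0|\le Cn^{-\gamma/4},\qquad|Z^0|\le\log n.
\]
On this event, for $|h|\le4\log n$,
\[
 L(h)=h\cdot Z^0-\tfrac12|h|^2+\{m+O(n^{-1/2}\log n)\}\log\Xi(h)+O(n^{-\gamma/5}),
\]
where $\Xi(h)=\Xi^0(h)+O(Mn^{-1/2}\log^2n)$ and $\Xi^0(h)=1+e\cdot h/t$.

The singularities of $L$ and $L_t$ do not coincide, so we compare the two functions after a slight contraction. Let $\iota=n^{-\gamma/2}$, $|h|\le3\log n$ and $|h'-(1-\iota)h|\le|d|$. Since $M|d|=o(\iota)$,
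\[
 \min\{\Xi(h'),\Xi^0(h')\}\ge(1-\iota)\max\{\Xi(h),\Xi^0(h)\}+\iota/2.
\]
When the maximum on the right is positive, both logarithms at $h'$ are $O(\log n)$. It follows that
\begin{equation}\label{comp}
 L_t(h')\ge L(h)-Cn^{-\gamma/5},\qquad L(h')\ge L_t(h)-Cn^{-\gamma/5}.
\end{equation}

Put $\mathbf d=(d,0,\dots,0)$. Consider the maxima of $L$ over $\{h_1=d\}$, $\{h_1\ge d\}$ and $\{h_1\le d\}$. They are attained in $|h|\le\log n$, by \eqref{loc} and because $L(\mathbf d)\ge-1$. The maxima of $L_t$ over the same sets with $d=0$ are attained in $|h|\le3\log n$, because $L_t$ is negative outside that ball. Use \eqref{comp} with $h'=(1-\iota)(h-\mathbf d)$ in the first inequality and $h'=(1-\iota)h+\mathbf d$ in the second. Corresponding maxima then differ by $O(n^{-\gamma/5})$.

Thus $T^2=R_t^2+O(n^{-\gamma/5})$. If $\hat h_1\ge d$, then also $T^2=\max(R_t,0)^2+O(n^{-\gamma/5})$, and symmetrically if $\hat h_1\le d$. Hence $T=R_t+O(n^{-\gamma/10})$.

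By \eqref{small}, the contribution of this case to $\Prob(T>x)$ lies, up to $o(\eps)$, between the two values $\eps\int_0^M\beta t^mG_t(x\pm Cn^{-\gamma/10})\,dt$. By Lemma \ref{lem} and \eqref{small}, both equal
\begin{equation}\label{one}
 \eps\Big\{D_\rho(x)+\sum_{0\le k<\beta}\frac{\beta a_k(x)}{\beta-k}M^{\beta-k}\Big\}+o(\eps).
\end{equation}
The same holds for $-T$ with $-\rho$ in place of $\rho$.

\medskip
\noindent\emph{Step 6. Removing $M$.} Combine \eqref{TP}, \eqref{bulk} and \eqref{one} with the probability that no observation is close. We obtain \eqref{pa} with an additional term
\[
 \eps\sum_{0\le k<\beta}M^{\beta-k}\tilde c_k^\pm(x),
\]
where $\tilde c_k^\pm$ does not depend on $M$. Write this identity for $M=v_jn^\kappa$, with $\lfloor\beta\rfloor+2$ fixed distinct points $v_j\in[1,2]$. The functions $1$ and $v^{\beta-k}$, $0\le k<\beta$, are distinct real powers, so the matrix of their values at the $v_j$ is invertible. Hence there are bounded weights $\omega_j$ with $\sum\omega_j=1$ and $\sum\omega_jv_j^{\beta-k}=0$ for all these $k$. The weighted sum of the identities is \eqref{pa}.

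\medskip
\noindent\emph{Case (b).} Take the ball so that $\beta>5$ on it, with integers now allowed, and require also $\kappa\beta<(\beta-5)/2$. The probability of any close observation is then $O(n^{-3/2})$. In Step 2, the cumulants of weight $k\le4$ are $n^{1-k/2}\chi+O(n^{-3/2})$. Those of weight $k\ge5$ are $O(n^{-3/2})$, because
\[
 n^{1-k/2}\E_0Y^{-k}\le Cn^{-3/2}\E Y^{-5}.
\]
Steps 1, 3 and 4 apply with these estimates. They give $T=\Pi+O(n^{-3/2})$ and the stated expansion. Finally, $|\hat h|\le|Z|+1$ in Step 3. A random change of threshold is therefore handled by applying Step 4 to the polynomials $\Pi\pm CW_0^3(1+|Z|^2)$, which have the same $q_1$ and $q_2$ as $\Pi$.
\end{proof}

\begin{lemma}\label{lem}
Let $\beta>2$ be non-integer and $J=\lceil\beta\rceil$. The law of $R_t$ depends only on $(t,\beta,\rho)$. There are entire functions $a_k$ such that, for real $x$ and $t\ge C(1+|x|)$,
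\begin{equation}\label{Gexp}
 \Big|G_t(x)-\sum_{k<J}\frac{a_k(x)}{t^k}\Big|\le C\bPhi(x)\Big(\frac{1+|x|}{t}\Big)^J,\qquad
 |a_k(x)|\le C\bPhi(x)(1+|x|)^k.
\end{equation}
The constant $C$, and the Lipschitz constants of the $a_k$ on bounded sets, are locally uniform in $(\beta,\rho)$. The limit \eqref{D} exists, is jointly continuous in $(x,\beta,\rho)$, and has the properties stated in Theorem \ref{t1}.
\end{lemma}

\begin{proof}
\emph{Reduction to one dimension.} Let $m=\beta-1$ and $\bar\rho=(1-\rho^2)^{1/2}$. Put $y=t+\sum_{j\ge2}e_jZ_j^0=t+\bar\rho N$, where $N$ is standard normal and independent of $Z_1^0$. Maximize \eqref{limit} over $h_2,\dots,h_p$, and write $h$ for $h_1$. Up to an additive constant, the result is $hZ_1^0-h^2/2+\Lambda(y+\rho h)$, where
\[
 \Lambda(y)=\max_v\{m\log(y+\bar\rho v)-v^2/2\}.
\]
With $s=\{y+(y^2+4m\bar\rho^2)^{1/2}\}/2$, we have
\[
 \Lambda'(y)=m/s,\qquad \Lambda''(y)=-m/(s^2+m\bar\rho^2).
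\]
Suppose the maximum is attained at $h$, and put $\hat y=y+\rho h$. By Taylor's formula, $Z_1^0=\zeta$ and $R_t=x$, where
\begin{equation}\label{zeta}
 \zeta=h-\rho\Lambda'(\hat y),\qquad x=h\Big\{1-2\rho^2\int_0^1v\Lambda''(y+v\rho h)\,dv\Big\}^{1/2}.
\end{equation}
Both are increasing bijections from the range of $h$ onto $\RR$. So $\zeta$ is a function $\zeta(x,y)$, and
\[
 G_t(x)=\E\,\bPhi\big(\zeta(x,t+\bar\rho N)\big).
\]
This is jointly continuous in $(x,\beta,\rho)$. From $x^2/2=h\zeta-h^2/2+\Lambda(\hat y)-\Lambda(y)$ we also get
\begin{equation}\label{id}
 \partial\zeta/\partial x=x/h,\qquad \zeta^2=x^2+\rho^2\Lambda'(\hat y)^2-2\{\Lambda(\hat y)-\Lambda(y)\}.
\end{equation}
By \eqref{zeta}, $x/h\ge1$, and $x/h\le1/\bar\rho$ when $\bar\rho>0$.

\smallskip
\emph{Large $t$.} The function $\Lambda'$ extends from large positive $y$ to a holomorphic function of $1/y$, with $\Lambda'=O(|y|^{-1})$ and $\Lambda''=O(|y|^{-2})$. For complex $x$ and $y$ with $|y|\ge C(1+|x|)$, the second equation in \eqref{zeta} is solved by contraction and gives $h=x\{1+O(|y|^{-2})\}$. Thus $\zeta$ is holomorphic in $(x,1/y)$, and $|\zeta-x|\le C/|y|$. For real $x$ this implies $|\bPhi(\zeta)|\le C\bPhi(x)$. Cauchy's estimates in $1/y$ give \eqref{Gexp} with $\bPhi(\zeta(x,y))$ in place of $G_t(x)$ and $y$ in place of $t$.

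On $|N|\le t/2$, expand the powers of $1/(t+\bar\rho N)$ in $1/t$ and take expectations. The event $|N|>t/2$ has probability at most $2\exp(-t^2/8)$, and its contribution is absorbed in the remainder. This proves \eqref{Gexp}, with the stated uniformity, and hence the existence and joint continuity of $D_\rho$.

Reversing the sign of $h_1$ shows that $-R_t$ has the law of $R_t$ for $-\rho$. This gives $D_{-\rho}(x)=-D_\rho(-x)$. If $\rho=0$, then $R_t=Z_1^0$ and $D_0=0$.

\smallskip
\emph{Analyticity.} Let $\bar\rho>0$. Then $\Lambda''$ is bounded and holomorphic in a strip around $\RR$. For real $h$,
\[
 \partial x/\partial h=(h/x)\{1-\rho^2\Lambda''(\hat y)\}\ge\bar\rho.
\]
By the inverse function theorem, $\zeta(\cdot,y)$ extends holomorphically to a disc around any real point. The radius of the disc and a bound on $|\mathrm{Im}\,\zeta|$ can be taken independent of $y\in\RR$. Since $\bPhi$ is bounded on horizontal strips, $G_t$ is holomorphic on the disc and bounded uniformly in $t$. The preceding argument gives the remainder $O(t^{-J})$ there as well. So \eqref{D} converges uniformly on the disc, and $D_\rho$ is analytic.

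\smallskip
\emph{Large $x$.} Put $t=xu$, and write $v_+=\max(v,0)$. For fixed $u>0$ and fixed $N$,
\begin{equation}\label{ratio}
 \bPhi\big(\zeta(x,xu+\bar\rho N)\big)/\bPhi(x)\to(1+\rho/u)_+^m\qquad(x\to\infty).
\end{equation}
Indeed, if $u+\rho>0$, then \eqref{zeta} gives $h/x\to1$ and $\zeta/x\to1$. Since $\Lambda(y)=m\log y+o(1)$, \eqref{id} gives $\zeta^2-x^2\to-2m\log(1+\rho/u)$, and \eqref{ratio} follows. For the remaining case, note that for $x>0$ the event $R_t>x$ means that
\[
 hZ_1^0-h^2/2+\Lambda(y+\rho h)-\Lambda(y)>x^2/2\quad\text{for some }h>0.
\]
If $\rho<0$, this event increases with $y$, because $\Lambda$ is concave. Comparison with $u'\downarrow-\rho$ then proves \eqref{ratio} for $u\le-\rho$.

The same description and concavity give $\zeta\ge x-\rho\Lambda'(y)$. So the ratio in \eqref{ratio} is at most one if $\rho\le0$. Since $\Lambda'(y)\le m/y$ for $y>0$, the ratio is in all cases bounded on $y\ge\eta x$, for fixed $\eta\in(0,1)$.

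For $\rho>0$ it remains to control the region $y<\eta x$. Under the product of $t^mdt$ and the law of $N$, the variable $y$ has density $\omega(y)=\E(y+\bar\rho N)_+^m$. We claim that
\begin{equation}\label{ui}
 \int_{y<\eta x}\omega(y)\bPhi(\zeta(x,y))\,dy\le\{C\eta+o(1)\}x^\beta\bPhi(x),
\end{equation}
with $C$ independent of $\eta$. By \eqref{id} and $0<h\le x$,
\[
 -\omega(y)\frac{\partial}{\partial x}\bPhi(\zeta)\le\phi(x)\,\varpi(y)\exp\{\Lambda(\hat y)\}\,\frac xh,
 \qquad \varpi=\omega\exp(-\Lambda),\quad \hat y\le y+\rho x.
\]
It is enough to show that the integral of the right side over $y<\eta x$ is at most $\{C\eta+o(1)\}x^\beta\phi(x)$. Integrating that bound from $x$ to infinity then gives \eqref{ui}.

Suppose first that $\bar\rho>0$. Centring the integral that defines $\omega$ at the maximum of its integrand gives
\[
 \varpi(y)=\frac{s}{\bar\rho}\int_0^\infty v^m\exp\{-m(v-1)\}\,\phi\Big(\frac{s(v-1)}{\bar\rho}\Big)\,dv\le\min(1,Cs).
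\]
Thus $\varpi(y)\to0$ as $y\to-\infty$. The definition of $\Lambda$ gives $\Lambda(xv)\le m\log x+\Lambda(v)$ for $x\ge1$. The integral in question is therefore at most
\[
 \bar\rho^{-1}x^\beta\phi(x)\int_{-\infty}^\eta\varpi(xv)\exp\{\Lambda(v+\rho)\}\,dv.
\]
Since $\exp\Lambda$ is integrable at $-\infty$, dominated convergence gives the required bound.

Suppose next that $\rho=1$. Then $y>0$, $\varpi=1$ and $x/h\le1+\sqrt m/y$. If $h\ge y$, then $(y+h)^mx/h\le2^mx^m$. If $h<y\le x$, then $(y+h)^mx/h\le(2y)^m(1+\sqrt m/y)\le Cx^m$. Integration over $0<y<\eta x$ again gives the bound, and \eqref{ui} is proved.

Finally, let $\Gamma_x(u)=G_{xu}(x)/\bPhi(x)$. By \eqref{D}, $D_\rho(x)/\{x^\beta\bPhi(x)\}$ is the finite part of $\int_0^\infty\beta u^m\Gamma_x(u)\,du$. Fix a large $u_0$. By \eqref{ratio}, bounded convergence and \eqref{ui}, the integral over $(0,u_0)$ tends to that of $\beta(u+\rho)_+^m$.

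For $u\ge u_0$ the event $|N|>xu/2$ has probability $o(\bPhi(x))$, so $\Gamma_x(u)\to(1+\rho/u)^m$. By \eqref{Gexp}, $\Gamma_x$ has an expansion in $1/u$ with bounded coefficients and remainder $O(u^{-J})$, uniformly in $x\ge1$. Its coefficients must therefore converge to those of $(1+\rho/u)^m$, and dominated convergence applies to the remainder. So the limit in \eqref{tail} is the constant term, as $U\to\infty$, of
\[
 \int_0^U\beta(u+\rho)_+^m\,du=(U+\rho)^\beta-\rho_+^\beta .
\]
Since $\beta$ is not an integer, this constant term is $-\rho_+^\beta$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22, 2442--2485.
\item Bar-Lev, S. K. and Hoessly, L. (2026). Exact two-sided $p$-values in natural exponential families: coincidence, non-uniqueness, and sample-size stability. arXiv:2608.28221.
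\item Barndorff-Nielsen, O. E. and Hall, P. (1988). On the level-error after Bartlett adjustment of the likelihood ratio statistic. \emph{Biometrika} 75, 374--378.
\item Belzile, L. R. and Davison, A. C. (2022). Improved inference on risk measures for univariate extremes. \emph{Ann. Appl. Stat.} 16, 1524--1549.
\item Benussi, D., Kosmidis, I., Salvan, A. and Sartori, N. (2026). Focused median bias reduction. arXiv:2606.28597.
\item Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.} 6, 434--451.
\item De Blasi, P. and Schweder, T. (2018). Confidence distributions from likelihoods by median bias correction. \emph{J. Statist. Plann. Inference} 195, 35--46. arXiv:1607.05136.
\item del Castillo, J. and L\'opez-Ratera, A. (2006). Saddlepoint approximation in exponential models with boundary points. \emph{Bernoulli} 12, 491--500.
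\item DiCiccio, T. J., Martin, M. A. and Stern, S. E. (2001). Simple and accurate one-sided inference from signed roots of likelihood ratios. \emph{Canad. J. Statist.} 29, 67--76.
\item Giles, D. E., Feng, H. and Godwin, R. T. (2016). Bias-corrected maximum likelihood estimation of the parameters of the generalized Pareto distribution. \emph{Comm. Statist. Theory Methods} 45, 2465--2483.
\item Hall, P. (1982). \emph{Rates of Convergence in the Central Limit Theorem}. Pitman.
\item Hall, P. and Wang, Q. (2004). Exact convergence rate and leading term in central limit theorem for Student's $t$ statistic. \emph{Ann. Probab.} 32, 1419--1437.
\item Kenne Pagui, E. C., Salvan, A. and Sartori, N. (2017). Median bias reduction of maximum likelihood estimates. \emph{Biometrika} 104, 923--938.
\item Pollard, D. (2002). \emph{A User's Guide to Measure Theoretic Probability}. Cambridge University Press.
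\item Schweder, T. (2007). Confidence nets for curves. In \emph{Advances in Statistical Modeling and Inference: Essays in Honor of Kjell A. Doksum}, 593--609. World Scientific.
\item Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. \emph{Biometrika} 72, 67--90.
\item Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.
\end{list}

\end{document}
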